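# A short proof of the Bernstein–von Mises theorem for the basic two-step Bayesian method in PDE-driven generalized regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an exponential family regression function solves a partial differential equation (PDE) of order $\alpha$ in $s$ variables, the parameter of the equation can be inferred by projecting a B-spline posterior. Bhaumik, Shi and Ghosal gave a Bernstein–von Mises theorem in total variation for this method, derived from the asymptotic normality of all the spline coefficients and a contiguity argument. We give a short proof that uses neither. We cut the coefficient space into slices of fixed dimension, on each of which the score is nearly linear and the standardized projection map is nearly the identity. We assume a smooth, identified model with compact parameter set, and a compactly supported prior density that is positive and Lipschitz near the range of the true function. For smoothness and spline order $m$, and about $n^\delta$ knots per axis, the proof covers $1/(2m)<\delta<1/(4\alpha+2s)$. The original statement also admits some larger exponents, and we show that it is false for each of them.

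**Keywords:** Bernstein–von Mises theorem, Projection posterior, Partial differential equation, Generalized regression, Total variation, B-splines.

## 1. Introduction

Let the response $Y$, given a predictor $t\in[0,1]^s$, have density $\exp\{yf_\theta(t)-\psi(f_\theta(t))\}$ in a nondegenerate exponential family whose natural parameter ranges over an open interval $\Xi$. The function $f_\theta$, $\theta\in\Theta\subset\mathbb R^p$, is known only as a solution of an equation of order $\alpha\ge1$,

$$F\big(t,(D^rf_\theta(t):|r|\le\alpha),\theta\big)=0. \tag{1.1}$$

A two-step method first fits the regression function nonparametrically, and then selects the $\theta$ for which the fit comes closest to solving (1.1).

For ordinary differential equations this idea goes back to Varah [18], and its asymptotic theory to Brunel [5]. Bhaumik and Ghosal [2] introduced a Bayesian version. Bhaumik, Shi and Ghosal [3] extended it to PDEs and exponential families, and their main result, Theorem 2.1, is a Bernstein–von Mises theorem for their Basic Two-Step Bayesian Method. A different, debiased two-step posterior was recently studied by Atchadé and Mukherjee [1].

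The argument in [3] is the only one we know for this theorem. It invokes Ghosal's theorem [10] on generalized linear models of growing dimension to approximate the joint posterior of all the coefficients. It then moves this approximation to the true distribution by contiguity, and linearizes the projection map using supremum-norm rates for derivatives. Sharper high-dimensional approximations now exist (Katsevich [13]), but they would replace only the first of these steps.

Our proof makes no high-dimensional normal approximation. After a crude localization, we fix all but $p$ linear coordinates of the coefficient vector. One Taylor expansion of the score shows that the remaining coordinates are nearly standard normal, and one change of variables in $\mathbb R^p$ passes from them to $\theta$. Besides textbook analysis and probability, we use only basic properties of B-splines. The change of variables also supplies a step missing from [3]: a uniformly small remainder does not by itself preserve convergence in total variation, as rounding a normal variable to a fine grid shows.

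The ingredients have precedents. Our slices follow the least favorable directions, as in the semiparametric theorems of Bickel and Kleijn [4] and Castillo [6]. Rivoirard and Rousseau [14] and Castillo and Rousseau [7] shift along such directions to obtain weak limits for functionals. Rosa [15] combines a relation between score and functional like our (3.4) with Stein's method, and obtains bounds in the bounded-Lipschitz distance. Studying an image measure slice by slice is the stratification method of Davydov, Lifshits and Smorodina [8]; see also Shirikyan [17, Proposition 4.2] for finite-rank perturbations of the identity. The linearization by integration by parts follows [5, 2, 3].

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_\infty$ for maximum and supremum norms, and $\|\cdot\|_2$ for the $L_2$-norm of a function. Put $\|h\|_{\alpha,q}=\sum_{|r|\le\alpha}\|D^rh\|_q$ for $q\in\{2,\infty\}$. Integrals of functions of $t$ are over $[0,1]^s$, and a dot denotes differentiation in $\theta$. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$ and all large $n$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

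Section 2 states the theorem and compares it with the original. Section 3 proves it, using four lemmas established in Section 4. Section 5 gives counterexamples, and Section 6 discusses the scope of the argument.

## 2. Method Description and Main Result

The data $\mathbb D_n$ are independent pairs $(t_i,Y_i)$, $i\le n$, generated with $f_0=f_{\theta_0}$. The $t_i$ have a positive continuous density $q_0$.

Let $N=(N_j)$ be the vector of tensor product B-splines of order $m$ with $k-1$ equispaced interior knots on each axis, where $k=k_n$. Its length is $J=(k+m-1)^s\asymp k^s$. In the first step we model $f=N^T\beta$ and give the coordinates of $\beta$ independent priors with a fixed density $\pi$, supported on a compact interval $\mathcal I\subset\Xi$. In the second step we set $\theta=\chi(f)$, a measurably chosen minimizer over $\Theta$ of

$$R_f(\theta)=\Big\{\int\|F(\cdot,g_f,\theta)\|^2w\Big\}^{1/2},\qquad g_f=(D^rf:|r|\le\alpha). \tag{2.1}$$

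The posterior and its image under $\chi$ are both denoted by $\Pi(\cdot\mid\mathbb D_n)$.

The standing regularity conditions are as follows.

**(R1)** The set $\Theta$ is compact with $\theta_0$ in its interior, and $F\in C^{\alpha+2}$. The weight $w\ge0$ belongs to $C^\alpha$, and $D^rw=0$ on the boundary of the cube for $|r|<\alpha$.

**(R2)** For $\theta$ near $\theta_0$, the solutions $f_\theta$ are bounded in $C^m$ and satisfy $\|f_\theta-f_0\|_\infty\lesssim\|\theta-\theta_0\|$.

We also need an identifiability condition and a condition on the prior.

**(A1)** For every $\epsilon>0$, $\inf\{R_{f_0}(\theta):\|\theta-\theta_0\|\ge\epsilon\}>0$.

**(A2)** The density $\pi$ is positive and Lipschitz on a neighborhood of the range of $f_0$.

Let $G=\dot F^TF$, and let $G_r$ be its derivative in the argument occupied by $D^rf$. Define

$$M=\int\dot G(\cdot,g_{f_0},\theta_0)w,\qquad A=-M^{-1}\sum_{|r|\le\alpha}(-1)^{|r|}D^r\{G_r(\cdot,g_{f_0},\theta_0)w\}. \tag{2.2}$$

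Thus $\int Af$ is the functional written $M^{-1}\Gamma(f)$ in [3]. Since $f_0\in C^m$, standard spline approximation [16] provides $f_n=N^T\beta_0$ with

$$\|D^r(f_n-f_0)\|_\infty\lesssim k^{|r|-m},\qquad |r|\le\alpha. \tag{2.3}$$

Let $X$ be the matrix with rows $N(t_i)^T$. Put $\Delta=\operatorname{diag}(\psi''(f_n(t_i)))$, $\varepsilon_i=Y_i-\psi'(f_0(t_i))$, and

$$K=X^T\Delta X,\quad H=\int NA^T,\quad \mu_n=\sqrt n\,H^TK^{-1}X^T\varepsilon,\quad \Sigma_n=nH^TK^{-1}H. \tag{2.4}$$

The last two are the quantities $\mu_{n1}$ and $\Sigma_{n1}$ of [3].

**Theorem 2.1.** *Assume (R1), (R2), (A1), (A2) and that $M$ is nonsingular. Let $n^{\delta_1}\lesssim k_n\lesssim n^{\delta_2}$, where*

$$\frac1{2m}<\delta_1\le\delta_2<\frac1{4\alpha+2s}. \tag{2.5}$$

*Then there are sets $E_n$ with $\Pi(f\in E_n\mid\mathbb D_n)\to1$ in probability such that*

$$\sup_{f\in E_n}\sqrt n\,\Big\|\chi(f)-\theta_0-\int A(f-f_0)\Big\|\to0. \tag{2.6}$$

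*The posterior of $\theta$ contracts around $\theta_0$ at the rate $n^{-1/2}$, and*

$$\big\|\Pi\big(\sqrt n(\theta-\theta_0)\in\cdot\mid\mathbb D_n\big)-\mathcal N(\mu_n,\Sigma_n)\big\|_{TV}\to0\quad\text{in probability}. \tag{2.7}$$

Note that (2.5) forces $m>2\alpha+s$. Its upper bound cannot be raised.

**Proposition 2.2.** *Let $\alpha,s\ge1$, $m\ge\alpha+2$ and $k_n\asymp n^\delta$, where $1/(4\alpha+2s)\le\delta<1/s$. There are a model and a prior satisfying every assumption of Theorem 2.1 except (2.5), for which (2.6) and (2.7) both fail. If $\delta>1/(4\alpha+2s)$, contraction at the rate $n^{-1/2}$ fails too.*

**Remark 2.1** (The range of exponents). The three conclusions of Theorem 2.1 are those of [3, Theorem 2.1]. In the version of [3] that we consulted, $\delta_2$ is bounded by a minimum containing $1/(2\alpha+s)$ rather than $1/(4\alpha+2s)$. For example, every $\delta_2<1/4$ is allowed when $\alpha=s=1$, whereas our threshold is $1/6$.

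All the exponents admitted there satisfy $1/(2m)<\delta_1\le\delta_2<1/s$, with $m\ge\alpha+2$. If $\delta_2<1/(4\alpha+2s)$, Theorem 2.1 proves the assertion. Otherwise Proposition 2.2 with $\delta=\delta_2$ refutes it. So we cover every pair of exponents for which the original statement is true. We also remove the restriction $\delta_2<1/(4s)$ of [3, Lemma 4.3], and weaken $\delta_1>1/(2(m-\alpha))$ to $\delta_1>1/(2m)$.

**Remark 2.2** (The regularity conditions). We have spelled out three points that [3] leaves implicit.

1. Compactness of $\Theta$ is assumed in [2], whose consistency argument [3] uses. The interiority of $\theta_0$ and the boundary condition on $w$ are what justify the first-order equation and the integration by parts in [3].
2. Smooth solutions with Lipschitz dependence on $\theta$ are assumed in [3], and (R2) takes the smoothness to be locally uniform. Beyond $f_0\in C^m$, we use (R2) only to show that $\int AA^T$ is nonsingular.
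3. Condition (A2) of [3] mentions only the support of $\pi$. Positivity and a Lipschitz bound are the type of prior regularity required by the theorem of [10] applied there.

Remarks 5.1 and 5.2 show that the theorem is false if the third or the second point is simply omitted.

## 3. Proof of the Main Result

*Proof of Theorem 2.1.* We work on the events $\Omega_n$ of Lemma 4.2, whose probabilities tend to one. All bounds are uniform over data in $\Omega_n$. Put

$$\rho_n=\frac{J\log n}{\sqrt n},\qquad \eta_n=\frac{k^{2\alpha}J\log^2n}{\sqrt n}+\sqrt n\,k^{-m}.$$

By (2.5), $\eta_n\to0$.

**Step 1: Linearization.** Let $f=N^T\beta$ with $\|\beta-\beta_0\|\le C\rho_n$, for any fixed $C$. By (2.3) and the spline inequalities (4.1),

$$\|f-f_0\|_{\alpha,\infty}\lesssim k^\alpha\rho_n\to0,\qquad \|f-f_0\|_{\alpha,2}\lesssim k^\alpha\sqrt{J/n}\,\log n. \tag{3.1}$$

Lemma 4.1 therefore applies and gives

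$$\sqrt n\,\Big\|\chi(f)-\theta_0-\int A(f-f_0)\Big\|\lesssim\eta_n. \tag{3.2}$$

By Lemma 4.3, the set $E_n=\{N^T\beta:\|\beta-\beta_0\|\le\rho_n\}$ has posterior probability tending to one. This proves (2.6).

**Step 2: The slices.** Define the $J\times p$ matrix $V=\sqrt n\,K^{-1}H\Sigma_n^{-1/2}$ and the affine map

$$U(\beta)=V^T\{K(\beta-\beta_0)-X^T\varepsilon\}=\Sigma_n^{-1/2}\{\sqrt n\,H^T(\beta-\beta_0)-\mu_n\}. \tag{3.3}$$

The first expression will describe the score, and the second the projection map. Since $V^TKV=I_p$, we have $U(\beta+Vu)=U(\beta)+u$. Hence each $\beta$ has a unique representation

$$\beta=b+Vu,\qquad U(b)=0,\quad u=U(\beta)\in\mathbb R^p.$$

By Lemma 4.2(b), the entries of $V$ are $O(n^{-1/2})$. So are those of $XV$, because the rows of $X$ are probability vectors. In particular, $\|Vu\|\lesssim\sqrt{J/n}\,\|u\|$.

If $\|\beta-\beta_0\|\le\rho_n$, then $\|H^T(\beta-\beta_0)\|\lesssim\|f-f_n\|_2\lesssim\rho_n/\sqrt J$. Together with $\|\mu_n\|\le\log n$, this gives $\|u\|\lesssim\sqrt J\log n$. Thus, for a large constant $C_1$, the cylinder

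$$Z=\{b+Vu:\ U(b)=0,\ \|b-\beta_0\|\le C_1\rho_n,\ \|u\|<C_1\sqrt J\log n\}$$

contains the ball of radius $\rho_n$ about $\beta_0$ and lies in a ball of radius $C\rho_n$ about $\beta_0$. Conditioning the posterior on $Z$ changes it by $o(1)$ in total variation. We do so, and then fix $b$.

**Step 3: The posterior on a slice.** The log-likelihood is $\ell(\beta)=\sum_i\{Y_if(t_i)-\psi(f(t_i))\}$. Expanding $\psi'$ about $f_n(t_i)$ and using (2.3) gives

$$\nabla\ell(\beta)=X^T\varepsilon-K(\beta-\beta_0)+X^Te,\qquad |e_i|\lesssim k^{-m}+(f-f_n)^2(t_i).$$

Multiply by $V^T$. By (3.3) and Lemma 4.2(a), on $Z$ we have

$$\|V^T\nabla\ell(b+Vu)+u\|=\|(XV)^Te\|\lesssim n^{-1/2}\Big(nk^{-m}+\frac nJ\rho_n^2\Big)\le\eta_n. \tag{3.4}$$

Integrating along the segment from $0$ to $u$ yields

$$\ell(b+Vu)-\ell(b)=-\|u\|^2/2+O(\eta_n\|u\|).$$

By (4.2), the log prior density changes along this segment by $O(J\|Vu\|_\infty)=O(\eta_n\|u\|)$. The map $(b,u)\mapsto\beta$ has constant Jacobian. Hence the conditional density of $u$ given $b$, on the ball $\|u\|<C_1\sqrt J\log n$, is proportional to

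$$\exp\{-\|u\|^2/2+\lambda_b(u)\},\qquad |\lambda_b(u)|\lesssim\eta_n\|u\|.$$

**Step 4: The projection on a slice.** With $f=N^T(b+Vu)$, let

$$T_b(u)=\Sigma_n^{-1/2}\{\sqrt n(\chi(f)-\theta_0)-\mu_n\}.$$

Since $\int A(f-f_0)=H^T(\beta-\beta_0)+O(k^{-m})$, equations (3.2) and (3.3) give $\|T_b(u)-u\|\lesssim\eta_n$.

For a unit vector $v$, the spline $h=N^TVv$ satisfies $\sqrt n\,\Sigma_n^{-1/2}\int Ah=v$ and $\|h\|_{\alpha,2}\lesssim k^\alpha/\sqrt n$. By Lemma 4.1 and (3.1),

$$\|T_b'(u)v-v\|\lesssim\sqrt n\,\|f-f_0\|_{\alpha,2}\|h\|_{\alpha,2}\lesssim\eta_n.$$

Lemma 4.4 now shows that the conditional law of $T_b(u)$ given $b$ tends to $\mathcal N(0,I_p)$ in total variation, uniformly in $b$. Averaging over $b$ and undoing the standardization proves (2.7). The contraction rate follows because $\mu_n$ and $\Sigma_n$ are bounded in probability. $\square$

**Remark 3.1.** The same representation gives the sampling distribution of the center. Given a design satisfying Lemma 4.2(a) and (b), the vector $\Sigma_n^{-1/2}\mu_n=(XV)^T\varepsilon$ is a sum of independent centered terms. Their third absolute moments sum to $O(n^{-1/2})$, and the dispersion matrix of the sum tends to $V^TKV=I_p$ by (2.3). Lyapunov's theorem gives $\Sigma_n^{-1/2}\mu_n\rightsquigarrow\mathcal N(0,I_p)$, so the sampling spread matches the posterior spread.

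## 4. Auxiliary Lemmas

We use the following standard properties of B-splines [16]. The functions $N_j$, $j\in\{1,\dots,k+m-1\}^s$, are nonnegative, belong to $C^{m-2}$ and sum to one. Each is supported on a box with sides at most $m/k$, and $N_jN_l=0$ if $\|j-l\|_\infty\ge m$. For $h=N^T\gamma$ and $m\ge\alpha+2$,

$$\|h\|_\infty\asymp\|\gamma\|_\infty,\qquad \|h\|_2\asymp J^{-1/2}\|\gamma\|,\qquad \|h\|_{\alpha,q}\lesssim k^\alpha\|h\|_q\quad(q=2,\infty). \tag{4.1}$$

Choose $\tau_j$ in the support of $N_j$. Then $\sum_ja(\tau_j)N_j\to a$ uniformly for every continuous $a$. Taking $a=f_0$ and using (2.3) and (4.1), we get $\max_j|\beta_{0j}-f_0(\tau_j)|\to0$. So (A2) provides $c_0>0$ such that, uniformly in $j$ and large $n$,

$$\log\pi\ \text{ is bounded and Lipschitz on }[\beta_{0j}-c_0,\beta_{0j}+c_0]. \tag{4.2}$$

The first lemma contains all that we need about the PDE.

**Lemma 4.1.** *Under the assumptions of Theorem 2.1, the map $\chi$ is continuously differentiable on a ball about $f_0$ in $C^\alpha$. For $f$ in this ball and $h\in C^\alpha$,*

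$$\Big\|\chi'(f)h-\int Ah\Big\|\lesssim\|f-f_0\|_{\alpha,2}\|h\|_{\alpha,2}, \tag{4.3}$$

$$\Big\|\chi(f)-\theta_0-\int A(f-f_0)\Big\|\lesssim\|f-f_0\|_{\alpha,2}^2. \tag{4.4}$$

*Moreover, $A$ is continuous and $\int AA^T$ is nonsingular.*

*Proof.* As $f\to f_0$ in $C^\alpha$, we have $R_f\to R_{f_0}$ uniformly on $\Theta$. Since $R_{f_0}(\theta_0)=0$, (A1) forces all minimizers of $R_f$ to tend to $\theta_0$. They are then interior points and solve $\int G(\cdot,g_f,\theta)w=0$. The left side is $C^1$ in $(f,\theta)$, and its $\theta$-derivative at $(f_0,\theta_0)$ is $M$. By the implicit function theorem, on a small ball the minimizer is unique, $\chi$ is $C^1$, and

$$\chi'(f)h=\sum_{|r|\le\alpha}\int a_{r,f}\,(D^rh)\,w,\qquad a_{r,f}=-\Big\{\int\dot G(\cdot,g_f,\chi(f))w\Big\}^{-1}G_r(\cdot,g_f,\chi(f)).$$

On a small enough ball the $a_{r,f}$ are uniformly bounded, so $\|\chi(f)-\theta_0\|\lesssim\|f-f_0\|_{\alpha,2}$. As $\dot G$ and $G_r$ are Lipschitz on bounded sets, it follows that $\|a_{r,f}-a_{r,f_0}\|_2\lesssim\|f-f_0\|_{\alpha,2}$.

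Because $m>2\alpha$, the functions $a_{r,f_0}w$ belong to $C^\alpha$, and so $A$ is continuous. Integration by parts gives $\chi'(f_0)h=\int Ah$, with no boundary terms by (R1). The Cauchy–Schwarz inequality now gives (4.3). Integrating (4.3) along the segment from $f_0$ to $f$ gives (4.4).

Finally, suppose that $v^TA\equiv0$ for a unit vector $v$, and take $\theta=\theta_0+xv$ with $x\downarrow0$. The classical interpolation inequality $\|h\|_{\alpha,\infty}\lesssim\|h\|_\infty^{1-\alpha/m}\|h\|_{m,\infty}^{\alpha/m}$ (see [12, Appendix A]) and (R2) give $\|f_\theta-f_0\|_{\alpha,\infty}\lesssim x^{1-\alpha/m}$. Also $\chi(f_\theta)=\theta$, because $R_{f_\theta}(\theta)=0$. The component of (4.4) along $v$ therefore reads $x\lesssim x^{2(1-\alpha/m)}$, which is impossible for $m>2\alpha$. $\square$

The next lemma collects the facts about the data. The argument for the inverse of a band matrix is classical; see Demko [9].

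**Lemma 4.2.** *Let $k\to\infty$ with $k\lesssim n^\delta$ for some $\delta<1/s$, and let $A$ be continuous with $\int AA^T$ nonsingular. Then $\mu_n=O_P(1)$, and there are events $\Omega_n$ with probability tending to one on which:*

*(a) all eigenvalues of $X^TX$ and of $K$ are $\asymp n/J$;*

*(b) all eigenvalues of $\Sigma_n$ are $\asymp1$, and all entries of $K^{-1}H$ are $O(1/n)$;*

*(c) $\|X^T\varepsilon\|\le\sqrt{n\log n}$ and $\|\mu_n\|\le\log n$.*

*Proof.* (a) By (4.1), the eigenvalues of $\mathrm E(X^TX)=n\int NN^Tq_0$ are $\asymp n/J$. Each entry of $X^TX$ is a sum of independent $[0,1]$-valued variables with total variance $O(n/J)$, and $n/J$ grows at least as a power of $n$. By Bernstein's inequality and a union bound, with probability tending to one all entries are within $n/(J\log n)$ of their means. Only $O(1)$ positions in each row can be nonzero, so $\|X^TX-\mathrm E(X^TX)\|=o(n/J)$. The claim for $K$ follows because the diagonal entries of $\Delta$ are $\asymp1$.

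(b) By (a) and (4.1), $\Sigma_n$ is comparable as a quadratic form to $H^T(\int NN^T)^{-1}H$. This is the Gram matrix of the $L_2$-projections of the components of $A$ on the spline space, so it converges to $\int AA^T$.

For a small constant $c>0$, the matrix $B=I_J-c(J/n)K$ has norm at most a constant $\kappa<1$. Its $(j,l)$ entry vanishes if $\|j-l\|_\infty\ge m$. So each row of $B^i$ has at most $(2mi+1)^s$ nonzero entries, each of size at most $\kappa^i$. The absolute row sums of $K^{-1}=c(J/n)\sum_{i\ge0}B^i$ are therefore $O(J/n)$. The entries of $H$ are $O(1/J)$, and the claim follows.

(c) Since $\|N(t)\|\le1$, we have $\mathrm E\|X^T\varepsilon\|^2\lesssim n$. Given the design, the dispersion matrix of $X^T\varepsilon$ is at most a multiple of $K$, so $\mathrm E(\|\mu_n\|^2\mid t_1,\dots,t_n)\lesssim\operatorname{tr}\Sigma_n$. Markov's inequality gives (c) and $\mu_n=O_P(1)$. $\square$

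The localization is the usual prior mass argument [11]. Concavity of the log-likelihood makes tests unnecessary.

**Lemma 4.3.** *Under the assumptions of Theorem 2.1, $\Pi(\|\beta-\beta_0\|>\rho_n\mid\mathbb D_n)\to0$ uniformly on $\Omega_n$, where $\rho_n=J\log n/\sqrt n$.*

*Proof.* By (2.3), $\|\nabla\ell(\beta_0)\|\le\|X^T\varepsilon\|+O(nk^{-m})\lesssim\sqrt{n\log n}$. For $\beta\in\mathcal I^J$ the function $N^T\beta$ takes values in $\mathcal I$, so the eigenvalues of $-\nabla^2\ell(\beta)$ are $\asymp n/J$. Hence, for $\beta\in\mathcal I^J$ and $x=\|\beta-\beta_0\|$,

$$-C\sqrt{n\log n}\,x-C\frac nJx^2\le\ell(\beta)-\ell(\beta_0)\le C\sqrt{n\log n}\,x-c\frac nJx^2. \tag{4.5}$$

For $x>\rho_n$ and large $n$, the right side is at most $-(c/2)J\log^2n$. On the cube $\|\beta-\beta_0\|_\infty\le1/n$, the left side is at least $-1$. By (4.2), this cube has prior mass at least $e^{-C'J\log n}$. Bayes' formula bounds the probability in question by

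$$\exp\{1+C'J\log n-(c/2)J\log^2n\}\to0.\qquad\square$$

The last lemma is the only normal approximation in the proof of Theorem 2.1, and its dimension is fixed.

**Lemma 4.4.** *Let $L_n\to\infty$ and $\eta_n\to0$. On the ball $\|u\|<L_n$ in $\mathbb R^p$, let $u_n$ have density proportional to $\exp\{-\|u\|^2/2+\lambda_n(u)\}$, and let $T_n$ be a $C^1$ map into $\mathbb R^p$. Suppose that throughout the ball*

$$|\lambda_n(u)|\le\eta_n\|u\|,\qquad\|T_n(u)-u\|\le\eta_n,\qquad\|T_n'(u)-I_p\|\le\eta_n.$$

*Then the law of $T_n(u_n)$ tends to $\mathcal N(0,I_p)$ in total variation, uniformly over such $\lambda_n$ and $T_n$.*

*Proof.* It suffices to treat an arbitrary sequence $(\lambda_n,T_n)$. Let $\phi$ be the standard normal density and $\phi_n$ the density of $u_n$. By dominated convergence the normalizing constants tend to $(2\pi)^{p/2}$. Thus $\phi_n\to\phi$ pointwise and $\phi_n(u)\lesssim e^{-\|u\|^2/2+\|u\|}$.

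The function $\tilde\phi_n=(\phi\circ T_n)|\det T_n'|$, extended by zero outside the ball, also tends to $\phi$ pointwise. Once $\eta_n<1$, the map $T_n$ is injective because the ball is convex. For every Borel set $S$, the change of variables formula gives

$$P(T_n(u_n)\in S)\le\int_{T_n^{-1}(S)}\tilde\phi_n+\int_{\mathbb R^p}(\phi_n-\tilde\phi_n)_+\le\int_S\phi+\int_{\mathbb R^p}(\phi_n-\tilde\phi_n)_+.$$

The last term does not depend on $S$ and tends to zero by dominated convergence. Taking complements gives the reverse inequality. $\square$

## 5. Counterexamples

This section is not needed for the proof of Theorem 2.1. Throughout it the errors are standard normal, $q_0=1$, $\Theta=[-1,1]$, $\theta_0=0$, $f_0=0$ and $\beta_0=0$. The weight $w(x)$ is the probability density proportional to $\prod_{l\le s}\{x_l(1-x_l)\}^{\alpha+s}$, and $\partial$ denotes differentiation in the first coordinate.

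Proposition 2.2 rests on the posterior bias of a quadratic functional, a phenomenon exhibited in the white noise model by Castillo and Rousseau [7, Section 3].

*Proof of Proposition 2.2.* Let $\pi$ be uniform on $[-1,1]$, and take

$$F=f+(\partial^\alpha f)^2-\theta,\qquad f_\theta\equiv\theta. \tag{5.1}$$

Then $R_{f_0}(\theta)=|\theta|$, $M=1$ and $A=w$, so the required assumptions hold and Lemma 4.2 applies. The projection $\chi(f)$ is the point of $[-1,1]$ nearest to $\int fw+Q$, where

$$Q=\int(\partial^\alpha f)^2w=\beta^TW\beta,\qquad W=\int(\partial^\alpha N)(\partial^\alpha N)^Tw.$$

The posterior of $\beta$ is $\mathcal N(K^{-1}X^T\varepsilon,K^{-1})$ conditioned on $[-1,1]^J$. Averaged over $\varepsilon$, the unconditioned law is $\mathcal N(0,2K^{-1})$. By Lemma 4.2(a), this law puts mass at most $2Je^{-cn/J}\to0$ outside the cube. We may therefore drop the conditioning at a cost of $o_P(1)$ in total variation. Then $L=\sqrt n\int fw$ has law exactly $\mathcal N(\mu_n,\Sigma_n)$.

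By (4.1), $\|W\|\lesssim k^{2\alpha}/J$. A fixed proportion of the $N_j$ are supported in $[1/4,3/4]^s$. These are translates of one function rescaled by $k$, and each has $W_{jj}\asymp k^{2\alpha-s}$. Hence $\operatorname{tr}W\gtrsim k^{2\alpha}$. For $S=K^{-1/2}WK^{-1/2}$ we obtain

$$\|S\|\lesssim k^{2\alpha}/n,\qquad\operatorname{tr}S\gtrsim k^{2\alpha}J/n.$$

With $a=K^{-1/2}X^T\varepsilon$, the posterior mean and variance of $Q$ satisfy

$$\bar Q=\operatorname{tr}S+a^TSa,\qquad \operatorname{Var}Q=2\operatorname{tr}S^2+4a^TS^2a\le4\|S\|\bar Q\lesssim\bar Q^2/J.$$

By Chebyshev's inequality, with posterior probability tending to one,

$$\sqrt n\,Q\gtrsim k^{2\alpha+s}/\sqrt n\gtrsim1.$$

Now $\sqrt n\,\theta\ge\min\{\sqrt n,L+\sqrt n\,Q\}$, and $L$ is bounded in probability. So for some $c>0$ we have $\sqrt n\,\theta\ge L+c$ with posterior probability tending to one. This contradicts (2.6). Since $\Sigma_n\asymp1$, it also keeps the posterior probability of $\{\sqrt n\,\theta\le\mu_n\}$ bounded away from $1/2$, which contradicts (2.7). If $\delta>1/(4\alpha+2s)$, then $\sqrt n\,\theta\to\infty$ in posterior probability. $\square$

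**Remark 5.1** (A support condition on the prior is not enough). Keep (5.1) and assume (2.5). Let $\pi(x)$ be proportional to $1$ on $[0,1]$ and to $\exp(-e^{1/|x|})$ on $[-1,0)$. The value of $f_0$ is interior to the support.

The proof of Lemma 4.3 still applies, because $[-1/n,1/n]$ has prior mass $\gtrsim1/n$. The right side of (4.5) is at most a multiple of $J\log n$, so on $\Omega_n$ the posterior is at most $e^{CJ\log n}$ times the prior. The prior probability that some $\beta_j$ lies in $[-\rho_n,0)$ is $O(J\exp(-e^{1/\rho_n}))$, and $1/\rho_n$ grows at least as a power of $n$. Hence the posterior concentrates on nonnegative coefficient vectors, for which $\theta\ge0$. This contradicts (2.7), since $\mu_n=O_P(1)$ and $\Sigma_n\asymp1$.

**Remark 5.2** (Smoothness of each solution separately is not enough). Let $s=1$, $\alpha=3$ and

$$F=\{(f')^2-\theta\}\{1-(f'')^2-\theta^4(f''')^2\},\qquad f_\theta(t)=\theta^4\sin(t/\theta^2)\quad(\theta\ne0).$$

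Each $f_\theta$ is a smooth solution, and $\theta\mapsto f_\theta$ is Lipschitz in the supremum norm. Also $R_{f_0}(\theta)=|\theta|$ and $M=1$.

At $\theta=0$ we have $G=-(f')^2\{1-(f'')^2\}^2$. Thus $A=0$, and $\mathcal N(\mu_n,\Sigma_n)$ is the point mass at zero. But $\int G(\cdot,g_f,0)w$ is a nonzero polynomial in $\beta$, so $\chi(f)\ne0$ for almost every $\beta$. The two measures in (2.7) are therefore mutually singular.

## 6. Discussion

The differential equation enters the proof only through Lemma 4.1. With the same assumptions on $f_0$, the prior and the knots, Theorem 2.1 therefore holds for any functional satisfying the conclusions of that lemma. The finite-difference and Kullback–Leibler projections of [3, Theorems 2.2 and 2.3] are different maps that depend on $n$, and we make no claim about them.

The threshold $1/(4\alpha+2s)$ comes from the nonlinearity of the projection. The localization and the analysis of the posterior on a slice require only $\delta_2<1/(2s)$ as an upper bound. Proposition 2.2 shows that the threshold is sharp over the class of all smooth equations, but particular equations may permit more knots.

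## References

[1] Atchadé, Y. and Mukherjee, D. (2026). PDE-constrained inverse problems at the $\sqrt n$ rate via debiased physics-informed neural networks. arXiv:2609.12301.

[2] Bhaumik, P. and Ghosal, S. (2015). Bayesian two-step estimation in differential equation models. *Electron. J. Stat.* **9** 3124–3154.

[3] Bhaumik, P., Shi, W. and Ghosal, S. (2022). Two-step Bayesian methods for generalized regression driven by partial differential equations. *Bernoulli* **28** 1625–1647.

[4] Bickel, P. J. and Kleijn, B. J. K. (2012). The semiparametric Bernstein–von Mises theorem. *Ann. Statist.* **40** 206–237.

[5] Brunel, N. J.-B. (2008). Parameter estimation of ODE's via nonparametric estimators. *Electron. J. Stat.* **2** 1242–1267.

[6] Castillo, I. (2012). A semiparametric Bernstein–von Mises theorem for Gaussian process priors. *Probab. Theory Related Fields* **152** 53–99.

[7] Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* **43** 2353–2383.

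[8] Davydov, Yu. A., Lifshits, M. A. and Smorodina, N. V. (1998). *Local Properties of Distributions of Stochastic Functionals*. American Mathematical Society.

[9] Demko, S. (1977). Inverses of band matrices and local convergence of spline projections. *SIAM J. Numer. Anal.* **14** 616–619.

[10] Ghosal, S. (1997). Normal approximation to the posterior distribution for generalized linear models with many covariates. *Math. Methods Statist.* **6** 332–348.

[11] Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

[12] Hörmander, L. (1976). The boundary problems of physical geodesy. *Arch. Ration. Mech. Anal.* **62** 1–52.

[13] Katsevich, A. (2023). Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

[14] Rivoirard, V. and Rousseau, J. (2012). Bernstein–von Mises theorem for linear functionals of the density. *Ann. Statist.* **40** 1489–1523.

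[15] Rosa, P. (2026). Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.

[16] Schumaker, L. L. (2007). *Spline Functions: Basic Theory*, 3rd ed. Cambridge University Press.

[17] Shirikyan, A. (2018). Controllability implies mixing II. Convergence in the dual-Lipschitz metric. arXiv:1803.01893.

[18] Varah, J. M. (1982). A spline least squares method for numerical parameter estimation in differential equations. *SIAM J. Sci. Statist. Comput.* **3** 28–46.
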